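\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mk}{\leftrightarrow}

\begin{document}

\title{Record-Level Masking and Amplification:\\ Any Number of Sources in the High-Privacy Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade determined how much two separate encoders can reveal about one source sequence while hiding another, and left three or more sources as a challenge. We consider the version of this problem in which disclosure is measured record by record. For any number of finite-alphabet memoryless sources and any positive rates, we give an exact single-letter characterization of the amplification-masking region whenever the disclosure per record is below a positive threshold.

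The characterization rests on a simulation theorem. Suppose the sources cannot be split into two independent groups, and fix an integer $k$ and a positive rate. Then privately randomized encoders, with no shared key and no interaction, can reproduce every sufficiently weak channel that a trusted curator could apply to complete records. The decoder recovers the channel outputs with vanishing error probability and learns exactly nothing more about any $k$ records. The dependence condition is necessary, and neither the weakness of the channel nor the limit on the number of jointly protected records can be dropped in general.
\end{abstract}

\section{Introduction}

Let two encoders separately describe correlated sequences $X_1^n$ and $X_2^n$ at rates $R_1$ and $R_2$, and let $F$ be the pair of messages. Courtade \cite{Courtade} showed that amplification $I(X_1^n;F)\geq n\Delta_A$ and masking $I(X_2^n;F)\leq n\Delta_M$ are asymptotically compatible exactly when $\Delta_A\leq H(X_1)$ and
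\begin{align*}
R_1&\geq \Delta_A-I(X_1;U),\qquad R_2\geq I(X_2;U),\\
\Delta_M&\geq\max\{I(X_2;U,X_1)+\Delta_A-H(X_1),\,I(X_2;U)\}
\end{align*}
for some $U\mk X_2\mk X_1$. With the help of \cite{CW}, he found all attainable pairs of these two informations. He also observed, citing \cite{KM}, that quantization and binning no longer suffice for three sources.

The motivating example in \cite{Courtade} involves companies holding different attributes of the same $n$ customers. An advertiser wants to learn one attribute, and the law protects another. For such an advertiser, $I(X_1^n;F)$ can be a poor measure of value. At $\Delta_M=0$, the region above permits $H(X_1|X_2)$ bits of amplification per customer, but these bits are random bin indices. Under a rank condition, every code with $\Delta_M=0$ is asymptotically useless for predicting the attribute of a typical customer (Theorem~\ref{thm:limits}).

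We therefore ask what separate encoders can reveal and hide about \emph{individual records}, or about groups of at most $k$ records. The benchmark is a trusted curator who holds all the databases and passes each complete record through a channel. One would expect separate encoders to fall well short of it. None of them sees a complete record, and unless the sources have a common part they cannot reliably agree on even one random bit \cite{Wits}.

Our main result is that they lose nothing when the curator's channel carries little information and the sources do not split into independent groups. This holds for any number of sources, however weak their dependence. It leads to a single-letter description of the record-level region near the origin for every finite source. The threshold that defines this regime depends on the source and the rates, and our proof gives a very small value for it. We do not solve the three-source problem for the sequence-level measure of \cite{Courtade}.

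Single-letter privacy-utility tradeoffs for one data holder are studied in \cite{Sankar,Calmon}. Closest to our question, Wang, Basciftci and Ishwar \cite{WBI} compare a mechanism that sees a whole record with one that sees only its useful part. The two are equivalent for all distortion measures only when common information equals mutual information. For distributed function computation under privacy constraints, Yachongka and Chou \cite{YC} give bounds that meet for independent databases. Releases that are independent of each individual sample were studied, for one data holder, by Rassouli, Rosas and G\"und\"uz \cite{RRG}. Our Lemma~\ref{lem:keys} is a distributed construction with that property.

Cryptography offers several ways to replace a curator, but they use a shared key \cite{FKN}, a trusted adder or shuffler \cite{BEGI}, or communication among the terminals \cite{TNG}. Here the only shared resource is the data to be protected. We use standard secure computation techniques, credited in the Appendix. The main new steps are to extract correlation from the records without exposing any of them, and to serve every record while computing on very few.

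Section~\ref{sec:results} gives the model and the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:conc} lists what remains open.

\section{Problem Statement and Results}\label{sec:results}

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $\delta(\epsilon)$ denotes a quantity that vanishes at $\epsilon=0$ and as $\epsilon\to0$. A \emph{record} is a vector $X=(X_1,\dots,X_m)$ with a known law $P$ of finite support $\mathcal X$. The records $X(1),\dots,X(n)$ are i.i.d. We write $X_A=(X_t)_{t\in A}$ for $A\subseteq[m]$ and $X(S)=(X(i))_{i\in S}$ for $S\subseteq[n]$.

In an $(R,n)$ code, Encoder $t$ observes $X_t^n=(X_t(1),\dots,X_t(n))$ and sends a message $F_t$ of at most $nR$ bits. It may use private randomness, independent of the data and of the other encoders. The decoder sees only $F=(F_1,\dots,F_m)$. Our converses hold at all rates, so unequal positive rates are covered by taking $R$ to be the smallest.

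The source is \emph{irreducible} if $I(X_A;X_{A^c})>0$ whenever $\emptyset\neq A\subsetneq[m]$. For two sources this just means that they are dependent.

\subsection{Reproducing a Trusted Curator}

Let $W(z|x)$ be a channel from $\mathcal X$ to a finite set $\mathcal Z$, and let $Z$ be its output on input $X$.

\begin{definition}\label{def:rep}
The channel $W$ is $(k,R)$-\emph{reproducible} if, for every $\epsilon>0$, there are arbitrarily long $(R,n)$ codes with the following property. There is a random word $Z^n$, jointly distributed with the records and $F$, that can be decoded from $F$ with error probability at most $\epsilon$ and satisfies
\begin{gather}
\Pr[Z(S)=z\,|\,X(S)=x]=\prod_{i\in S}W(z_i|x_i),\label{eq:law}\\
X(S)\mk Z(S)\mk (Z^n,F)\label{eq:mask}
\end{gather}
for every $S\subseteq[n]$ with $|S|\leq k$.
\end{definition}

Conditions \eqref{eq:law} and \eqref{eq:mask} are exact and hold for every such $S$. About any $k$ records, the decoder learns no more than it would from a curator who applies $W$ independently to each record. Up to the decoding error, it also learns no less.

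\begin{theorem}\label{thm:main}
Let $m\geq2$ and suppose that no $X_t$ is constant.
\begin{enumerate}
\item[(a)] If the source is irreducible, then for every $k\geq1$ and $R>0$ there is $\eta=\eta(P,k,R)>0$ such that every finite-output channel with $I(X;Z)\leq\eta$ is $(k,R)$-reproducible.
\item[(b)] Otherwise, there are channels with arbitrarily small $I(X;Z)$ that are not $(1,R)$-reproducible for any $R$.
\end{enumerate}
\end{theorem}

The threshold does not depend on $\mathcal Z$. The channel may have zeros, and it may have rare outputs that are highly informative.

\begin{corollary}\label{cor:perfect}
Let $m=2$. Suppose that $X_1$ and $X_2$ are dependent and that $X_1$ is not a function of $X_2$. For every $k$ and $R>0$ there are $\Delta>0$ and arbitrarily long $(R,n)$ codes with
\begin{align*}
I(X_1(i);F)&\geq\Delta\quad\text{for every } i,\\
I(X_2(S);F)&=0\quad\text{ whenever } |S|\leq k.
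\end{align*}
\end{corollary}

\subsection{A Record-Level Entropy Characterization}

Now let the source be arbitrary. Attach to each record finite-valued attributes $Y_1,\dots,Y_J$, jointly distributed with $X$ and i.i.d.\ across records. They may be sources, functions of several sources, or hidden variables that no encoder observes. Put $Y_0=X$.

\begin{definition}
The region $\mathcal R^\star(R)$ is the closure of the set of vectors $(\Delta_0,\dots,\Delta_J)$ given by
\[
\Delta_j=\frac1n\sum_{i=1}^n I(Y_j(i);F)
\]
for some $n$ and some $(R,n)$ code.
\end{definition}

Thus $\Delta_0$ is the total disclosure per record. Each of the other coordinates may be amplified or masked.

By splitting repeatedly, partition $[m]$ into \emph{components} $C_1,\dots,C_s$ such that $X_{C_1},\dots,X_{C_s}$ are independent and each is irreducible. Singletons are allowed. Let $\mathcal S$ be the set of vectors with
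\[
\Delta_j=I(Y_j;Z_1,\dots,Z_s|Q),\qquad 0\leq j\leq J,
\]
for some joint distribution of the form
\begin{equation}\label{eq:single}
p(q)\,p(x,y_1,\dots,y_J)\prod_{c=1}^s p(z_c|x_{C_c},q),
\end{equation}
where $|\mathcal Q|\leq J+2$ and $|\mathcal Z_c|\leq|\mathcal X|+J$.

\begin{theorem}\label{thm:region}
For every finite source and every $R>0$ there is $\eta=\eta(P,J,R)>0$ such that
\[
\mathcal R^\star(R)\cap\{\Delta_0\leq\eta\}=\mathcal S\cap\{\Delta_0\leq\eta\}.
\]
Moreover, $\alpha\mathcal S\subseteq\mathcal R^\star(R)\subseteq\mathcal S$ for some $\alpha>0$.
\end{theorem}

For an irreducible source, $s=1$ and $\mathcal S$ is the region of a trusted curator. The second statement has a consequence beyond the high-privacy regime: an inequality $\sum_ja_j\Delta_j\geq0$ holds for all codes if and only if it holds on $\mathcal S$. In particular, the best ratio of record-level amplification to leakage has a single-letter formula for any number of sources.

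\subsection{Why the Restrictions Are Needed}

\begin{theorem}\label{thm:limits}
The following hold at all rates.
\begin{enumerate}
\item[(a)] Let $W$ be $(1,R)$-reproducible, and let $X'$ be a conditionally independent copy of $X$ given $Z$. For every $A\subseteq[m]$,
\[
I(X_A;X'_{A^c})\leq I(X_A;X_{A^c}).
\]
\item[(b)] Let $X_1,X_2$ be uniform on $\{\pm1\}$ with correlation $\rho\in(0,1)$, and let $J=1$ and $Y_1=X_1+X_2$. Then $\mathcal R^\star(R)\neq\mathcal S$.
\item[(c)] Let $m=2$, and suppose that the conditional laws $P_{X_2|X_1=x_1}$ are linearly independent. Every code with $I(X_2^n;F)\leq n\epsilon$ satisfies
\[
\frac1n\sum_{i=1}^nI(X_1(i);F)\leq\delta(\epsilon),
\]
where $\delta$ depends only on $P$.
\end{enumerate}
\end{theorem}

For the source in (b), consider $W(z|x)=\frac12+\frac{\gamma}{4} z(x_1+x_2)$ with $z=\pm1$ and $0<\gamma\leq1$. Part (a) requires $\gamma^2(1+\rho)^2/4\leq\rho$. The $\chi^2$ bound gives $I(X;Z)\leq\frac12\gamma^2(1+\rho)\log e$. Hence the threshold in Theorem~\ref{thm:main} is below $3\rho$, and must vanish with the dependence.

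Part (c) shows that $k$ cannot be replaced by $n$. Applied with $n=1$, it also shows that independent single-letter test channels cannot give Corollary~\ref{cor:perfect}. For a concrete case, take the example of \cite{Courtade}:
\[
P(0,0)=\tfrac13,\qquad P(0,1)=\tfrac16,\qquad P(1,1)=\tfrac12 .
\]
Masking the whole of $X_2^n$ allows about $0.54$ bits of amplification per letter, but by (c) the information about a typical $X_1(i)$ tends to zero. In contrast, Corollary~\ref{cor:perfect} conveys a fixed positive amount about every $X_1(i)$, with messages exactly independent of any $k$ entries of $X_2^n$.

\section{Proofs of Main Results}\label{sec:proofs}

The scheme divides the records into blocks of length $B$. Each block supplies a number of noisy keys proportional to $B$ (Lemma~\ref{lem:keys}). Only $O(\log^3B)$ keys are needed to compute securely on a few secretly sampled records (Lemmas~\ref{lem:compute} and~\ref{lem:run}). One such computation can imitate a weak channel on all $B$ records at once (Lemma~\ref{lem:weak}).

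\subsection{Keys That Are Independent of the Records}

For $\beta\in(0,1]$, a \emph{$\beta$-key} is a vector $K\in\{\pm1\}^m$ with
\[
\Pr[K=a]=2^{-m}\Big(1+\beta\prod_t a_t\Big).
\]
Encoder $t$ holds $K_t$. Equivalently, $\E\prod_{t\in T}K_t$ equals $\beta$ for $T=[m]$ and equals $0$ for every other nonempty $T$.

\begin{lemma}\label{lem:keys}
Let the source be irreducible, $m\geq2$ and $\kappa\geq1$. There are $N$, $\beta>0$ and privately randomized maps $X_t^N\mapsto K_t$ such that $K$ is a $\beta$-key independent of $X(S)$ for every $S\subseteq[N]$ with $|S|\leq\kappa$.
\end{lemma}

\begin{IEEEproof}
Call a nonempty $A\subseteq[m]$ \emph{good} if there are real functions $\xi_t$, $t\in A$, each depending on finitely many observations of Encoder $t$, such that
\begin{equation}\label{eq:good}
\E\prod_{t\in A}\xi_t=1,\qquad \E\prod_{t\in T}\xi_t=0\quad(\emptyset\neq T\subsetneq A).
\end{equation}
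Singletons are good. We first show that $[m]$ is good.

Recall that joint cumulants are multilinear and add over independent families. Also, the joint moment of a family is the sum, over all partitions of its index set, of the product of the cumulants of the parts.

Suppose that some functions $(\phi_t(X_t))_{t\in A}$ have a nonzero joint cumulant. We use a variant of Good's device \cite{Good}. Take an independent record $X(\sigma)$ for each $\sigma\in\{\pm1\}^A$ with $\prod_t\sigma_t=1$, and set
\[
\xi_t=\sum_\sigma\sigma_t\,\phi_t(X_t(\sigma)).
\]
The cumulant of $(\xi_t)_{t\in T}$ is that of $(\phi_t(X_t))_{t\in T}$ times $\sum_\sigma\prod_{t\in T}\sigma_t$. This factor vanishes for $\emptyset\neq T\subsetneq A$ and is positive for $T=A$. Rescaling one $\xi_t$ gives \eqref{eq:good}, so $A$ is good.

Next, let $A$ and $A'$ be good and intersect. Realize their functions on disjoint sets of records, extend each family by the constant $1$, and multiply them coordinatewise. The moment for $T\subseteq A\cup A'$ is $1$ if $T\cap A\in\{\emptyset,A\}$ and $T\cap A'\in\{\emptyset,A'\}$, and is $0$ otherwise. Since the sets intersect, these conditions force $T=\emptyset$ or $T=A\cup A'$. So $A\cup A'$ is good.

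Let $A$ be a maximal good set. By the last two paragraphs, every cumulant whose index set meets both $A$ and $A^c$ vanishes, for all choices of the $\phi_t$. The partition formula gives
\[
\E\prod_{t\in[m]}\phi_t(X_t)=\E\prod_{t\in A}\phi_t(X_t)\cdot\E\prod_{t\notin A}\phi_t(X_t).
\]
Thus $X_A$ and $X_{A^c}$ are independent, and irreducibility implies $A=[m]$.

We now hide the records. Take copies $(\xi_t^{a,b})_{t\in[m]}$ of a family satisfying \eqref{eq:good}, on disjoint sets of records, for $a,b\in[\kappa+1]$. We call $a$ the row of the copy. Define
\begin{gather*}
G_t^a=\prod_b\xi_t^{a,b},\qquad H_1=\sum_{L}(-1)^{|L|+1}\prod_{a\in L}G_1^a,\\
H_t=\sum_{L}\prod_{a\in L}G_t^a\quad(t\geq2),
\end{gather*}
where $L$ ranges over the nonempty subsets of $[\kappa+1]$.

Condition on $X(S)$ with $|S|\leq\kappa$. The copies remain independent. Every row contains a copy untouched by $S$, and some row is entirely untouched.

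For nonempty $T$, expand $\prod_{t\in T}H_t$ into terms indexed by $(L_t)_{t\in T}$. The untouched copy in row $a$ makes the conditional mean of a term zero unless $\{t\in T:a\in L_t\}$ is $\emptyset$ or $[m]$. So a term survives only if $T=[m]$ and all the $L_t$ coincide. With $\mu_a=\E[\prod_tG_t^a\,|\,X(S)]$,
\begin{align*}
\E\Big[\prod_{t\in[m]}H_t\,\Big|\,X(S)\Big]&=\sum_L(-1)^{|L|+1}\prod_{a\in L}\mu_a\\
&=1-\prod_a(1-\mu_a)=1,
\end{align*}
because $\mu_a=1$ for the untouched row.

Let $M\geq1$ bound all the $|H_t|$. Encoder $t$ privately draws $K_t\in\{\pm1\}$ with mean $H_t/M$. Given any value of $X(S)$, the vector $K$ has the moments of a $\beta$-key with $\beta=M^{-m}$.
\end{IEEEproof}

\subsection{Computing on Secretly Sampled Records}

The following tool is proved in the Appendix. Formulas use NOT gates and two-input AND and OR gates.

\begin{lemma}\label{lem:compute}
There is an infinite set $\mathcal G$ of positive integers, and for each $m\geq2$ and $\beta$ a constant $C$, with the following property. Let $f(u_1,\dots,u_m)$ map $m$ bit strings to $\ell$ bits, each computed by a formula of depth at most $D$. Let $g\in\mathcal G$, and give the encoders $g$ input tuples, with Encoder $t$ holding the $t$-th entry of each. Using at most $C\ell4^Dg$ independent $\beta$-keys, each encoder can send at most $C\ell4^Dg$ bits so that:
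\begin{enumerate}
\item[(i)] for fixed inputs, the law of the messages depends only on the $g$ values of $f$;
\item[(ii)] these values can be decoded with error probability tending to $0$ as $g\to\infty$, uniformly in the inputs.
\end{enumerate}
\end{lemma}

Fix $k$, let $B\geq2k$, and put $\Gamma=\binom{B}{2k}$. A \emph{sampling mechanism} on $B$ records has at most $B^{2k+1}$ outputs. It is specified by a default law $V_0$ and a channel $V_T(\cdot|x(T))$ for each $T\subseteq[B]$ of size $2k$. Each $V_T$ is used with probability $\Gamma^{-m}$, and $V_0$ is used otherwise. The choice is not part of the output, whose law is therefore
\begin{equation}\label{eq:sampling}
V(\omega|x)=V_0(\omega)+\Gamma^{-m}\sum_T\big(V_T(\omega|x(T))-V_0(\omega)\big).
\end{equation}

A \emph{block} consists of $B$ records with a sampling mechanism. For use in Theorem~\ref{thm:region}, a block may also carry one \emph{extra} record with an arbitrary channel having at most $B^{2k+1}$ outputs. All output sets are numbered by integers.

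\begin{lemma}\label{lem:run}
Let the source be irreducible, with $m\geq1$, and fix $k$ and $R>0$. For every sufficiently large $B$ and every $g\in\mathcal G$, the encoders can process $g$ disjoint blocks, sending at most $gBR/2$ bits each, so that the following hold.
\begin{enumerate}
\item[(i)] There is a random vector $\Omega$ whose law given the records is that of the outputs of all the mechanisms and channels, run independently.
\item[(ii)] $\Omega$ can be decoded with error probability tending to $0$ as $g\to\infty$, uniformly in the mechanisms and channels.
\item[(iii)] $X(S)\mk\Omega\mk F$ whenever $|S|\leq k$.
\end{enumerate}
Only Encoder 1 needs to know the mechanisms and channels, which may differ between blocks.
\end{lemma}

\begin{IEEEproof}
If $m=1$, the encoder generates the outputs and sends them, at a cost of $O(\log B)$ bits per block. Let $m\geq2$.

In each block, Encoder $t$ privately chooses a uniform $2k$-subset $T_t$ of $[B]$. Its input $u_t$ consists of the sorted list $T_t$, its observations at those positions, and its observation of the extra record, if any. Encoder 1 adds a table of independent samples. The table holds one sample from $V_0$, one from $V_{T_1}(\cdot|x)$ for each $x\in\mathcal X^{2k}$, and one from the extra channel for each possible input.

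The function $f$ tests whether $T_1=\dots=T_m$. If so, it returns the table entry indexed by $X(T_1)$. If not, it returns the sample from $V_0$. It also returns the entry indexed by the extra record. Let $\Omega$ collect these values over all blocks. Then (i) holds.

The equality test involves $O(\log B)$ bits, and the number of table entries does not depend on $B$. So $\ell=O(\log B)$ and $D=\log\log B+O(1)$. Lemma~\ref{lem:compute} requires $O(\log^3B)$ keys and message bits per block. Apply Lemma~\ref{lem:keys}, with $\kappa=(2m+1)k$, to $\lfloor B/N\rfloor$ disjoint groups of $N$ records in each block. For large $B$ this supplies enough keys, and the rate bound holds.

Condition on all the sets $T_t$ and all the tables. In any one group, at most $\kappa$ records belong to $S$ or to some $T_t$. Different groups are independent. By Lemma~\ref{lem:keys}, the keys are therefore i.i.d.\ $\beta$-keys, independent of $X(S)$ and all the inputs taken together. Now (ii) and (iii) follow from Lemma~\ref{lem:compute}.
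\end{IEEEproof}

\subsection{Imitating a Weak Channel by Sampling}

Let $P_Z$ be the output law of $W$, and discard outputs of probability zero. Put
\[
u(z,x)=\frac{W(z|x)}{P_Z(z)}-1 .
\]
Then $\E\,u(z,X)=0$ for each $z$, and $\sum_zP_Z(z)u(z,x)=0$ for each $x$.

\begin{lemma}\label{lem:weak}
Let $B\geq\max\{2k,|\mathcal X|\}$. There is $\eta=\eta(P,k,B)>0$ with the following property. If $I(X;Z)\leq\eta$, there are finitely many laws $\nu_\lambda$ on $\mathcal Z^B$ and probability weights $\pi_\lambda$ such that:
\begin{enumerate}
\item[(i)] under $\sum_\lambda\pi_\lambda\nu_\lambda$, any $k$ coordinates are i.i.d.\ with law $P_Z$;
\item[(ii)] for each $\lambda$, some sampling mechanism has outputs in the support of $\nu_\lambda$ and satisfies, for all $|S|\leq k$,
\begin{equation}\label{eq:tilt}
\Pr[\omega\,|\,X(S)]=\nu_\lambda(\omega)\prod_{i\in S}\big(1+u(\omega_i,X(i))\big).
\end{equation}
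\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $p_0=\min_{x\in\mathcal X}P(x)$, so that $0\leq1+u\leq1/p_0$. Define $\theta>0$ by $\theta^2=\sqrt{2\eta}/p_0$, and take $\eta$ small enough that $\theta\leq B^{-k}/2$. Implied constants below depend only on $P$, $k$ and $B$.

Pinsker's inequality gives
\[
\sum_zP_Z(z)\max_x|u(z,x)|\leq\theta^2 .
\]
Call $z$ \emph{rare} if $\max_x|u(z,x)|>\theta$. The rare symbols have total probability $r\leq\theta$. Call a word \emph{plain} if it contains no rare symbol.

\emph{Step 1: the laws $\nu_\lambda$.} For $E\subseteq[B]$ with $|E|\leq k$, put
\[
\tau(E)=\sum_{A\supseteq E,\ |A|\leq k}(-1)^{|A|-|E|}r^{|A|}.
\]
Grouped by $|A|$, this is an alternating sum with nonincreasing terms, since $Br\leq1$. So $\tau\geq0$. M\"obius inversion gives $\sum_{E\supseteq A}\tau(E)=r^{|A|}$ for $|A|\leq k$. Thus $\tau$ is a probability law under which any $k$ of the events $\{i\in E\}$ are independent, each with probability $r$.

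Draw $E$ from $\tau$. Fill the positions independently from $P_Z$, conditioned to be rare on $E$ and not rare elsewhere. The resulting law $\bar\nu$ has the property in (i). Its words contain at most $k$ rare symbols, and $\bar\nu(\text{plain})\geq1-B\theta$.

Consider the polytope of probability laws $\nu$ on the support of $\bar\nu$ that satisfy $\nu(\text{plain})=\bar\nu(\text{plain})$ and
\begin{equation}\label{eq:balance}
\sum_\omega\nu(\omega)\prod_{i\in S}\big(1+u(\omega_i,x(i))\big)=1
\end{equation}
for all $S$ of size $k$ and all $x(S)$. Averaging over some of the $x(i)$ gives \eqref{eq:balance} for smaller $S$ as well. The polytope contains $\bar\nu$. It is defined by nonnegativity and at most $(|\mathcal X|B)^k+2\leq B^{2k+1}$ equations, so each vertex has at most $B^{2k+1}$ atoms (compare \cite{KoM}). Write $\bar\nu=\sum_\lambda\pi_\lambda\nu_\lambda$ as a mixture of vertices. For the rest of the proof, fix $\nu=\nu_\lambda$.

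\emph{Step 2: an unnormalized kernel.} For a word $\omega$ with rare positions $E$, abbreviate $u_i=u(\omega_i,x(i))$ and $u_A=\prod_{i\in A}u_i$. Define
\[
U(\omega|x)=\nu(\omega)\prod_{i\in E}(1+u_i)\sum_{A\subseteq E^c,\ |A|\leq k}u_A .
\]
Average over the records outside $S$, where $|S|\leq k$. Since each $u_i$ has mean zero, exactly the terms with $A\subseteq S\setminus E$ remain. Hence
\begin{equation}\label{eq:U}
\E[U(\omega|X^B)\,|\,X(S)]=\nu(\omega)\prod_{i\in S}(1+u_i).
\end{equation}

Let $V_0=\nu(\cdot\,|\,\text{plain})$. We claim that
\[
U(\omega|x)-V_0(\omega)=\sum_{|T|=2k}D_T(\omega|x(T)),
\]
where
\begin{equation}\label{eq:D}
\begin{aligned}
|D_T(\omega|\cdot)|&\leq O(\theta)\,V_0(\omega)&&\text{if $\omega$ is plain},\\
0\leq D_T(\omega|\cdot)&\leq O(1)\,\nu(\omega)&&\text{otherwise}.
\end{aligned}
\end{equation}
For plain $\omega$, the difference is
\[
V_0(\omega)\Big(\nu(\text{plain})-1+\nu(\text{plain})\sum_{1\leq|A|\leq k}u_A\Big).
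\]
The constant $\nu(\text{plain})-1$ and each $u_A$ are $O(\theta)$.

For other $\omega$, we have $V_0(\omega)=0$. Let $M$ be the number of nonempty sets $A$ in the definition of $U$, so that $1\leq M\leq B^k$. Write the sum there as $\sum_{A\neq\emptyset}(1/M+u_A)$. Each summand is nonnegative because $|u_A|\leq\theta$. This expresses $U$ as a sum of nonnegative terms, each at most $2p_0^{-k}\nu(\omega)$ and each depending only on the records in $E\cup A$.

In both cases every term depends on at most $2k$ records. Assigning it to a set $T$ that contains those records proves the claim.

\emph{Step 3: normalization.} By \eqref{eq:D}, the function $e_T=\sum_\omega D_T(\omega|x(T))$ is $O(\theta)$. Set
\[
V_T=V_0+\Gamma^m(D_T-e_TV_0).
\]
This sums to one. It is nonnegative on words that are not plain. It is also nonnegative on plain words once $\theta$ is small enough in terms of $P$, $k$ and $B$, and this fixes $\eta$. By \eqref{eq:sampling}, the resulting mechanism has law
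\[
V(\omega|x)=U(\omega|x)+\Big(1-\sum_{\omega'}U(\omega'|x)\Big)V_0(\omega).
\]
By \eqref{eq:balance} and \eqref{eq:U}, the last term has conditional mean zero given $X(S)$. So \eqref{eq:U} gives \eqref{eq:tilt}.
\end{IEEEproof}

\subsection{Proofs of the Theorems}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
\emph{Converse Part:} Suppose $X_A$ and $X_{A^c}$ are independent, with $\emptyset\neq A\subsetneq[m]$. Choose nonzero mean-zero functions $a(X_A)$ and $b(X_{A^c})$ bounded by $1/2$. For $0<\gamma\leq1$, let
\[
W(z|x)=\tfrac12\big(1+\gamma z(a(x_A)+b(x_{A^c}))\big),\qquad z=\pm1 .
\]
Then $\E[a|Z]=\gamma Z\,\E a^2$ and $\E[b|Z]=\gamma Z\,\E b^2$. Hence
\[
\E[a(X_A)b(X'_{A^c})]=\gamma^2\,\E a^2\,\E b^2>0 .
\]
By Theorem~\ref{thm:limits}(a), which is proved independently below, $W$ is not reproducible. Yet $I(X;Z)\to0$ as $\gamma\to0$.

\emph{Direct Part:} Fix $B$ large enough for Lemmas~\ref{lem:run} and~\ref{lem:weak}, and take $\eta$ from Lemma~\ref{lem:weak}. Let $I(X;Z)\leq\eta$, and let $n=gB$ with $g\in\mathcal G$ large. No extra records are used.

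\textbf{Labels.} Encoder 1 draws $\Lambda=(\Lambda_1,\dots,\Lambda_g)$ so that any $k$ labels are i.i.d.\ with law $\pi$. This requirement imposes $O(g^k)$ linear equations on the law of $\Lambda$. Choosing a vertex of the solution set, we may assume that $\Lambda$ takes $O(g^k)$ values. Encoder 1 sends it using $O(\log g)$ bits.

\textbf{Encoding.} The encoders apply Lemma~\ref{lem:run}, using in block $b$ the mechanism of Lemma~\ref{lem:weak} with label $\Lambda_b$. Let $Z^n$ be the concatenation of the output words. For large $g$, each rate is at most $R$ and $Z^n$ is decoded with error probability at most $\epsilon$.

\textbf{Masking.} Let $z^{(b)}$ denote block $b$ of a word $z$, and define the probability law
\[
\mu(\lambda,z)=\Pr[\Lambda=\lambda]\prod_b\nu_{\lambda_b}(z^{(b)}).
\]
Let $|S|\leq k$. The blocks are independent given $\Lambda$, so \eqref{eq:tilt} gives
\[
\Pr[\Lambda=\lambda,Z^n=z\,|\,X(S)]=\mu(\lambda,z)\prod_{i\in S}\frac{W(z_i|X(i))}{P_Z(z_i)}.
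\]
The set $S$ meets at most $k$ blocks. By the choice of $\Lambda$ and Lemma~\ref{lem:weak}(i), the symbols $z(S)$ are i.i.d.\ with law $P_Z$ under $\mu$. The right side therefore equals
\[
\mu(\lambda,z\,|\,z(S))\prod_{i\in S}W(z_i|X(i)).
\]
This proves \eqref{eq:law} and the chain $X(S)\mk Z(S)\mk(\Lambda,Z^n)$. Lemma~\ref{lem:run}(iii), applied for each value of $\Lambda$, gives $X(S)\mk(\Lambda,Z^n)\mk F$. The two chains imply \eqref{eq:mask}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:perfect}]
Since $X_1$ is not a function of $X_2$, there is a symbol $a$ for which
\[
w(X)=\mathbf 1\{X_1=a\}-\Pr[X_1=a|X_2]
\]
is not identically zero. Let $W(z|x)=\frac12(1+\gamma zw(x))$ for $z=\pm1$. Because $\E[w|X_2]=0$, the output $Z$ is independent of $X_2$. Because $\E[w\mathbf 1\{X_1=a\}]=\E w^2>0$, it is not independent of $X_1$.

For small $\gamma>0$, Theorem~\ref{thm:main} applies. Conditions \eqref{eq:law} and \eqref{eq:mask} give $I(X_2(S);F)=0$. Fano's inequality gives $I(X_1(i);F)\geq I(X_1;Z)-\delta(\epsilon)$.
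\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:region}]
The cardinality bounds in \eqref{eq:single} cause no loss. Indeed, for each $q$ we may apply the Support Lemma \cite{CK} to $Z_1,\dots,Z_s$ in turn, preserving the law of $X_{C_c}$ and the $J+1$ conditional entropies of the attributes. Carath\'eodory's theorem then bounds $|\mathcal Q|$. In particular, $\mathcal S$ is compact and convex, and it contains $0$.

\emph{Converse Part:} Given a code, let $Q$ be uniform on $[n]$, and put $X=X(Q)$, $Y_j=Y_j(Q)$ and $Z_c=(F_t)_{t\in C_c}$. Different components have independent data and independent randomness, so the joint law has the form \eqref{eq:single}. Also, $\Delta_j=I(Y_j;Z_1,\dots,Z_s|Q)$. Thus $\mathcal R^\star(R)\subseteq\mathcal S$.

\emph{Direct Part:} Take $k=1$. Choose $B\geq|\mathcal X|+J$ large enough that Lemmas~\ref{lem:run} and~\ref{lem:weak} apply to every component. Let $\eta'$ be the smallest of the resulting thresholds, and put $\eta=\eta'/(B+1)$.

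Fix a distribution \eqref{eq:single} with $\Delta_0\leq\eta$, and write $Z=(Z_1,\dots,Z_s)$. Call $q$ \emph{weak} if $I(X;Z|Q=q)\leq\eta'$. By Markov's inequality, the weak values have total probability $p_{\rm w}\geq B/(B+1)$.

Use $g$ blocks, each with an extra record, so that $n=g(B+1)$. Assign to each record a fixed value $q_i$ as follows. For each weak $q$, choose $g\,p(q)/p_{\rm w}+O(1)$ blocks and give the value $q$ to their $B$ ordinary records. Do this so that every block is covered. It uses at most $np(q)+O(1)$ records with value $q$. Hence the extra records can be assigned values so that the empirical law of $(q_i)$ tends to $p(q)$ as $g\to\infty$.

Each component now runs Lemma~\ref{lem:run} on its own, with its first member acting as Encoder 1. On an extra record $i$, it uses the channel $p(z_c|x_{C_c},q_i)$. On ordinary records with value $q$, it uses the mechanism that Lemma~\ref{lem:weak} provides for $p(z_c|x_{C_c},q)$. Since $k=1$, it is enough to draw and send one label for each weak $q$.

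As in the proof of Theorem~\ref{thm:main}, $Z_c(i)$ has conditional law $p(z_c|x_{C_c},q_i)$, and $X_{C_c}(i)\mk Z_c(i)\mk(F_t)_{t\in C_c}$. The components are independent, and the attributes of a record depend on everything else only through $X(i)$. Therefore $Y_j(i)\mk Z(i)\mk F$. If the decoding error probability is at most $\epsilon$, then
\begin{align*}
0&\leq I(Y_j;Z|Q=q_i)-I(Y_j(i);F)\\
&\leq H(Z(i)|F)\leq\delta(\epsilon).
\end{align*}
Averaging over $i$ and letting $g\to\infty$ shows that the given vector lies in $\mathcal R^\star(R)$.

Finally, $\Delta_0\leq H(X)$ on $\mathcal S$. So any $\alpha\in(0,1]$ with $\alpha H(X)\leq\eta$ satisfies $\alpha\mathcal S\subseteq\mathcal R^\star(R)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:limits}]
Take any code. Write $U=X_A^n$ and $V=X_{A^c}^n$, and let $F_A$ and $F_{A^c}$ be the corresponding messages. Then $F_A\mk U\mk V\mk F_{A^c}$. Let primes denote a conditionally independent copy of all the records given $F$. We have
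\begin{align*}
I(U;V')&\leq I(U,F_A;F_{A^c})+I(U,F_A;V'|F_{A^c})\\
&=I(U;F_{A^c})+I(F_A;V|F_{A^c})\\
&\leq I(U;F_{A^c})+I(U;V|F_{A^c})=I(U;V).
\end{align*}
Since the letters of $U$ are independent, it follows that
\begin{equation}\label{eq:copy}
\frac1n\sum_{i=1}^nI(X_A(i);X'_{A^c}(i))\leq I(X_A;X_{A^c}).
\end{equation}
The pair $(X(i),X'(i))$ has law $\E[\Pi_i\otimes\Pi_i]$, where $\Pi_i$ is the posterior law of $X(i)$ given $F$.

(a) By \eqref{eq:law} and \eqref{eq:mask}, $\Pi_i=\sum_z\Pr[Z(i)=z|F]\,P_{X|Z=z}$. Its expected total variation distance from $P_{X|Z=Z(i)}$ is at most the probability that two conditionally independent copies of $Z(i)$ differ. That probability is at most $2\epsilon$. So the law of $(X(i),X'(i))$ tends to that of $(X,X')$ as $\epsilon\to0$, uniformly in $i$. Now apply \eqref{eq:copy}.

(b) Taking $Z=Y_1$ shows that $(H(Y_1),H(Y_1))\in\mathcal S$. Suppose a sequence of codes approaches this point. Then the averages over $i$ of $I(X(i);F|Y_1(i))$ and of $H(Y_1(i)|F)$ tend to zero. By Pinsker's inequality, $\Pi_i$ approaches $P_{X|Y_1=Y_1(i)}$ in expected total variation, for all but a vanishing fraction of indices. For these indices, the correlation of the uniform signs $X_1(i)$ and $X_2'(i)$ tends to $\E Y_1^2/4=(1+\rho)/2>\rho$. This contradicts \eqref{eq:copy}.

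(c) Independence of the records gives $\sum_iI(X_2(i);F)\leq n\epsilon$. It also gives
\begin{align*}
\sum_iI(X_2(i);F|X_1(i))&\leq\sum_iI(X_2(i);F|X_1^n)\\
&\leq I(X_2^n;F_2|X_1^n)\\
&\leq I(X_2^n;F_2)\leq n\epsilon .
\end{align*}
Let $Q$ be uniform on $[n]$, and put $X=X(Q)$ and $Z=(F,Q)$. Then $I(X_2;Z)\leq\epsilon$ and $I(X_2;Z|X_1)\leq\epsilon$. Two applications of Pinsker's inequality yield
\[
\E\Big\|\sum_{x_1}\big(P(x_1|Z)-P(x_1)\big)P_{X_2|X_1=x_1}\Big\|_1\leq2\sqrt{2\epsilon}.
\]
By linear independence, $\E\|P_{X_1|Z}-P_{X_1}\|_1=O(\sqrt\epsilon)$. Uniform continuity of entropy gives $I(X_1;Z)\leq\delta(\epsilon)$, as required.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conc}

When disclosure is measured per record and is small, the only obstruction to matching a trusted curator is independence between groups of sources. This gives a single-letter amplification-masking region near the origin for any number of encoders.

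Several questions remain. Theorem~\ref{thm:limits} shows that the formula can fail at large disclosure, and we do not know the region there. Our threshold is far below the upper bound from that theorem, and its true dependence on $k$, on the rate and on the source is open. We have also assumed that the source law is known and that the decoder neither holds a database of its own nor colludes with an encoder. It would be useful to know how much of Theorem~\ref{thm:main} survives without these assumptions.

\appendix

We prove Lemma~\ref{lem:compute} in three steps. The first is related to the use of noisy shared randomness in simultaneous communication \cite{BGI}. The second uses algebraic-geometric secret sharing \cite{CC}, which was applied to secure computation over noisy channels in \cite{IKOPSW}. The third is Kilian's randomization \cite{Kilian,FKN} of Barrington's programs \cite{Barrington}.

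\emph{Step 1: one noisy bit.} Let $w:\mathcal U\to\{\pm1\}$, where $\mathcal U=\prod_t\mathcal U_t$ is finite and Encoder $t$ holds $u_t$. Take one key $K^v$ for each $v\in\mathcal U$. Put $w_1=w$, and $w_t=1$ for $t\geq2$. Encoder $t$ sends a private random sign $M_t$ with mean
\[
\frac1{|\mathcal U|}\sum_{v:\,v_t=u_t}w_t(v)K_t^v .
\]
Expand $\E\prod_{t\in T}M_t$ for nonempty $T$. A term vanishes unless $T=[m]$ and all the encoders use the same key, which forces $v=u$. Therefore
\[
\Pr[M=a]=2^{-m}\Big(1+\beta|\mathcal U|^{-m}w(u)\prod_ta_t\Big).
\]
This law depends only on $w(u)$. Repeat with fresh keys and take the majority of the products $\prod_tM_t$. This conveys $w(u)$ with error probability at most $1/100$, at a cost depending only on $m$, $\beta$ and $|\mathcal U|$.

\emph{Step 2: many reliable products.} Suppose Encoder 1 holds $a_j,c_j\in\mathbb F_{256}$ and some encoder holds $b_j\in\mathbb F_{256}$, for $j\in[g]$. We convey the values $a_jb_j+c_j$, and nothing else, at cost $O(g)$.

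There are smooth projective absolutely irreducible curves over $\mathbb F_{256}$ of genus $g\to\infty$ with $(15+o(1))g$ rational points \cite{TVZ}. Let $\mathcal G$ be the set of positive genera for which some such curve has at least $13g+1$ rational points. Choose distinct rational points
\[
\mathfrak o,\quad\mathfrak p_1,\dots,\mathfrak p_g,\quad\mathfrak q_1,\dots,\mathfrak q_{12g}.
\]
Let $\mathcal L_d$ be the space of rational functions with a pole of order at most $d$ at $\mathfrak o$ and no other poles. By the Riemann--Roch theorem, $\mathcal L_{3g}$ has dimension $2g+1$, and its subspace vanishing at all the $\mathfrak p_j$ has dimension $g+1$. Evaluation at the $\mathfrak p_j$ thus maps $\mathcal L_{3g}$, and hence $\mathcal L_{6g}$, onto $\mathbb F_{256}^g$.

The holders of $a$ and $b$ choose $h_a,h_b\in\mathcal L_{3g}$ with values $a_j$ and $b_j$ at $\mathfrak p_j$. Encoder 1 draws $h_c$ uniformly among the functions in $\mathcal L_{6g}$ with values $c_j$ at $\mathfrak p_j$. Then
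\[
h=h_ah_b+h_c
\]
is uniform among the functions in $\mathcal L_{6g}$ with values $a_jb_j+c_j$ at $\mathfrak p_j$.

Each symbol $h(\mathfrak q_i)$ is a fixed function of three field elements held by the encoders. Convey its eight bits by Step 1, giving constant inputs to the encoders not involved. The law of the messages then depends only on the values $a_jb_j+c_j$.

Given $h_a$, $h_b$ and $h_c$, the $12g$ symbols are decoded incorrectly independently, each with probability at most $0.08$. By Hoeffding's inequality, fewer than $3g$ are wrong, except with probability at most $e^{-g/2}$. A nonzero function in $\mathcal L_{6g}$ has at most $6g$ zeros, so distinct functions differ at $6g$ or more of the $\mathfrak q_i$. Nearest-neighbor decoding therefore recovers $h$ and all the desired values.

\emph{Step 3: formulas.} Barrington's theorem \cite{Barrington} represents a formula of depth $D$ as a product $\sigma_1\cdots\sigma_L$ of $L\leq4^D$ permutations of five points. Each $\sigma_j$ depends on a single input bit. The product is the identity if the formula is false, and a fixed $5$-cycle if it is true.

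Encoder 1 draws independent uniform permutations $r_1,\dots,r_{L-1}$ and lets $r_0$ and $r_L$ be the identity. The tuple
\[
(r_{j-1}^{-1}\sigma_jr_j)_{j\in[L]}
\]
is uniform among all tuples with product $\sigma_1\cdots\sigma_L$. So it determines the value of the formula, and its law depends only on that value.

Encode each entry by seven bits. Each of these has the form $ab+c$ over $\mathbb F_2\subset\mathbb F_{256}$, where $b$ is one input bit and Encoder 1 knows $a$ and $c$. Use fresh permutations for each output bit and each input tuple. One evaluation of $f$ is then reduced to at most $7\ell4^D$ such expressions, and the holder of $b$ in each is fixed in advance.

Apply Step 2 to each expression across the $g$ input tuples, with fresh keys and randomness. The cost is at most $C\ell4^Dg$, and the error probability is at most $7\ell4^De^{-g/2}$. Given the inputs and the permutations, the law of the messages depends only on the randomized tuples. The law of those tuples depends only on the values of $f$. This proves the lemma.\hfill$\blacksquare$

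\end{document}
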